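\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\limu}{\overline{\lim}_u\,}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
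\title{A FitzHugh--Nagumo stochastic control problem\\ without optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cordoni and Di Persio state that the quadratic tracking problem for the
FitzHugh--Nagumo equation with linear multiplicative noise has an optimal
control when the time horizon is small. We show that this restriction cannot
be dropped. We work on the unit disc, with linear diffusion and an odd cubic
nonlinearity. For every large horizon, every positive weight of the control
and every sufficiently small control bound, we construct deterministic data
and an arbitrarily weak noise such that no control adapted to the noise is
optimal. The targets are smooth and independent of time. The initial datum
and the noise coefficients are only bounded and measurable in space. The
proof shows that an optimal control would solve an equation of Tsirelson type.
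\end{abstract}

\section{Introduction}

Let $\OO$ be a bounded smooth domain, and let $v$ be governed by
\begin{equation}\label{FHN}
\begin{cases}
dv=\big(\Delta\gamma(v)-I^{ion}(v)-fv+u\big)\,dt+v\,dW&\text{in }(0,T)\times\OO,\\
v=0\ \text{ on }(0,T)\times\partial\OO,\qquad v(0)=x,
\end{cases}
\end{equation}
where $I^{ion}(v)=v(v-a)(v-1)$. Given $\alpha,M>0$ and targets $v_1,v_2$, we
study the problem
\begin{equation}\label{P}\tag{P}
\text{Minimize}\quad
\EE\Big[\int_0^T\Big(|v(t)-v_1|_2^2+\frac\alpha2|u(t)|_2^2\Big)dt+|v(T)-v_2|_2^2\Big]
\end{equation}
over the adapted controls with $|u|\le M$.

Cordoni and Di Persio \cite[Theorem 3.1]{CDP} state that \eqref{P} has a
solution for $T$ small enough. They assume that $\gamma$ is continuous and
strongly monotone, that $f\ge0$ is bounded, and that
\begin{equation}\label{noise}
W=\sum_j\mu_je_j\beta_j,\qquad \sum_j\mu_j^2|e_j|_\infty^2<\infty,
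\end{equation}
with $(e_j)$ orthonormal in $H^{-1}$ and $(\beta_j)$ independent Brownian
motions. Their method, based on Ekeland's principle, comes from
\cite{BCDP,CDP2}; see \cite[Theorem 3.1]{CDP2} for a similar smallness
condition. For equations of this kind and arbitrary $T$, compactness gives
optimal controls only after a change of probability space
\cite{BS,Sca,KMMS}. As observed in \cite{Sca}, the lack of convexity makes it
hard to return to the given filtration. One may thus ask whether the
smallness of $T$ is needed only by the method.

We show that it is not an artefact of the method. Take the unit disc,
$\gamma(v)=v$, $a=-1$ and $f=1$. For every large $T$, every $\alpha>0$ and
every sufficiently small $M$, Theorem \ref{main} gives smooth deterministic
targets, a bounded deterministic $x$ and an arbitrarily weak noise
\eqref{noise} such that \eqref{P} has no solution in the filtration of $W$.

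Control problems with weak but no strong solutions are known: see
\cite{BKR} for partial observations, and \cite{WZ}, where an equation without
strong solutions is built into the coefficients. Cox and Robinson \cite{CR}
derive an equation resembling Tsirelson's \cite{Tsi} from a rotation invariant
martingale control problem. In \eqref{P} the state is fully observed, the
control enters only the drift, the equation is autonomous and the cost is
quadratic. We know of no earlier example with these features. For
deterministic semilinear tracking problems, non-uniqueness was found in
\cite{Pig,CH}, and our use of large sign-changing targets follows \cite{Pig}.

The mechanism is as follows. We first build a radial deterministic problem
whose optimal controls select a direction in the plane at time zero. We then
add a noise which is even under $\xi\mapsto-\xi$ and whose main effect is a
short burst just after time zero. The burst selects a random axis but, being
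even, cannot orient it. The controller takes the orientation closest to the
direction in which it was pushing before the burst. That earlier direction is
again free, so the step can be repeated on ever shorter time scales. In the
limit, an optimal control would produce independent axes $\theta_k$ and signs
$\varsigma_k$ such that, for all large $k$,
\[
\varsigma_k=\varsigma_{k+1}\sgn\cos(\theta_k-\theta_{k+1}).
\]
Here $k\to\infty$ corresponds to $t\downarrow0$. This is a discrete Tsirelson
equation, compare \cite{Yor}, and it has no solution adapted to the noise.
The main difficulty is that the intermediate problems cannot be solved
explicitly, and their nearly optimal controls might differ in ways that an
even noise does not detect. Lemma \ref{visible} excludes this by means of the
cubic term.

\begin{Remark}
No restriction on $a$ is made in \cite{CDP}. The value $a=-1$ is the
Ginzburg--Landau case, and our proof uses the oddness of $I^{ion}$. We make no
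claim for $0<a<1$, nor for smooth initial data and noise coefficients.
\end{Remark}

Section \ref{S2} contains the basic estimates, Section \ref{S3} constructs the
deterministic problem, and Section \ref{S4} adds the noise and proves the
theorem.

\subsection{Main notations}

We write $|\cdot|_k$ for the norm of $L^k(\OO)$, $\la\cdot,\cdot\ra$ for the
product of $L^2$, and $|\cdot|_{-1}$ for the norm of $H^{-1}=(H_0^1)'$. For
random functions, $\|\cdot\|$ and $\|\cdot\|_{-1}$ are the norms of
$L^2(\Omega;L^2)$ and $L^2(\Omega;H^{-1})$. The Dirichlet heat semigroup is
$S(t)$, the truncation to $[-M,M]$ is $\Pi$, and $\EE_t=\EE[\,\cdot\,|\FF_t]$.

\begin{Hypothesis}\label{hyp}
\begin{enumerate}
\item[(i)] $\OO$ is the unit disc, with polar coordinates $(r,\phi)$. Moreover
$\gamma(v)=v$, $a=-1$, $f=1$, $T\ge2$, and $v_1,v_2$ are smooth and radial.
\item[(ii)] $(\Omega,\FF_t,\PP)$ is the canonical space of a sequence
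$(\beta_j)$ of independent Brownian motions.
\item[(iii)] $x\in L^\infty$ and $W=\sum_jg_j\beta_j$, with
$|g|:=\sum_j|g_j|_\infty\le1$.
\end{enumerate}
\end{Hypothesis}

The form \eqref{noise} is recovered at the end of the paper. Equation
\eqref{FHN} now reads
\begin{equation}\label{state}
dv=(\Delta v-v^3+u)\,dt+\sum_jg_jv\,d\beta_j ,
\end{equation}
and has a unique variational solution \cite[Chapter 4]{LR}. We call $d=(x,g)$
a \emph{datum}, and denote by $\bar v$ the solution with $u=0$ and without
noise.

Let $J(t,x,u)$ be the cost of the problem started from $x$ at time $t$, and
$V(t,x)$ its infimum. The \emph{gap} of $u$ is $J(0,x,u)-V(0,x)$, and $\limu$
is the upper limit as the gap tends to zero. Freezing the path $\omega$ up to
time $t$ turns $u$ into a control $u^\omega$ for the problem started at $t$.
The \emph{adjoint state} is $p_t=\nabla_xJ(t,v_t,u^\omega)$. The mean of $u$
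over a time interval $I$ is $[u]_I$, and $[u]_t=[u]_{[0,t]}$.

Let $R_\theta$ be the rotation by $\theta$ and $R=R_\pi$. The even and odd
parts of $q$ are $q^e=(q+Rq)/2$ and $q^o=(q-Rq)/2$. Set
\[
w=r(1-r),\qquad |q|_*=|q|_\infty+|q^o/w|_\infty .
\]

\begin{Definition}
A \emph{profile} is a radial function $y$ such that $y/w$ and $w/y$ are
positive and bounded. The set $\CC_\Lambda(y,\eta)$ consists of the continuous
odd functions $q$ such that
\[
|q-\tilde y\cos(\phi-\theta)|\le\eta\tilde y
\]
for some $\theta$ and some profile $\tilde y$ with
$\Lambda^{-1}y\le\tilde y\le\Lambda y$.
\end{Definition}

\section{Estimates for the state equation}\label{S2}

In this section the constants $C$ depend only on $T,\alpha,M,v_1,v_2$ and,
polynomially, on the supremum norms of the initial states involved. By (i)
below, they have all moments when the initial state is some $v_t$.

\begin{Lemma}\label{basic}
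The following hold uniformly in the control.
\begin{enumerate}
\item[(i)] All moments of $\sup_t|v_t|_\infty$ are bounded, and
$\PP(|v_t|_\infty>|x|_\infty+1)\to0$ as $t\to0$. The cost is Lipschitz in
$(x,g)$ for the norm $|x|_2+(\sum|g_j|_2^2)^{1/2}$. In every $L^k(\Omega)$,
$k<\infty$,
\begin{equation}\label{dev}
|v_t-\bar v_t|_2=O\Big(t+\Big(\int_0^t\sum_j|g_j\bar v_s|_2^2\,ds\Big)^{1/2}\Big).
\end{equation}
\item[(ii)] For $t\le1$ and $h\in L^\infty$, the gradient
$p=\nabla_xJ(t,x,u)$ satisfies
\[
|p|_{H^1_0}+|p|_{C^{1/2}}\le C,\qquad
|J(t,x+h,u)-J(t,x,u)-\la p,h\ra|\le C|h|_2^2 .
\]
\item[(iii)] $\|p_s-\EE_sp_t\|\le C\sqrt{t-s}$ for $s\le t\le1$. If $u$ has gap
$\varepsilon\le1$, then $\int_0^T\|u+\Pi(p/\alpha)\|^2dt\le C\sqrt\varepsilon$.
\item[(iv)] If $\zeta$ is deterministic and smooth, vanishes on $\partial\OO$,
and $g_j\zeta=0$ for all $j$, then
\begin{equation}\label{dual}
\la p_0,\zeta_0\ra=\EE\la p_t,\zeta_t\ra
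+\EE\int_0^t\Big(2\la v-v_1,\zeta\ra-\la p,\partial_s\zeta-\Delta\zeta+3v^2\zeta\ra\Big)ds .
\end{equation}
If all $g_j$ vanish for $r$ outside a compact set $\Sigma\subset(0,1)$, then
$p_0$ lies in a $|\cdot|_*$-compact set $\KK_\Sigma$, which depends only on
$\Sigma$ and on a bound for $|x|_\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) It\^o's formula bounds $\EE|v_t|_k^k$ for every $k$. By the factorization
method \cite[Section 5.3]{DZ}, the convolution $\Xi_t=\int_0^tS(t-s)v\,dW$ then
satisfies $\EE\sup_{s\le t}|\Xi_s|_\infty^k\le Ct^{k/4}$ for large $k$. The
maximum principle for $v-\Xi$ gives
$|v_t|_\infty\le|x|_\infty+Mt+2\sup_{s\le t}|\Xi_s|_\infty$. The other claims
follow from It\^o's formula for the squared $L^2$ norm of a difference of
solutions, the monotonicity of the cube, and the Burkholder and Gronwall
inequalities.

(ii) We may take $t=0$. Let $dz=(\Delta z-3v^2z)\,dt+z\,dW$, $z_0=h$. Then
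\begin{equation}\label{grad}
\la p,h\ra=2\,\EE\Big[\int_0^T\la v-v_1,z\ra\,dt+\la v_T-v_2,z_T\ra\Big].
\end{equation}
Indeed, the difference $\delta v$ of the solutions starting from $x+h$ and $x$
is $O(|h|_2)$ in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$, in all moments. It solves
the equation for $z$ up to a source bounded by $C(\delta v)^2$. By
Ladyzhenskaya's inequality this source is $O(|h|_2^2)$ in $L^1(0,T;L^2)$, which
also proves the second estimate.

Write $z=S(t)h+\tilde z$, and let $K$ be a smooth solution of the heat
equation with $\inf K>0$. The heat flow contributes
$-2\int K|\nabla(\tilde z/K)|^2\le0$ to the derivative of $\int\tilde z^2/K$.
Since $\EE v^2\le C$ pointwise, It\^o's formula gives
\[
\sup_t\EE\int_\OO\frac{\tilde z_t^2}{K}\le C\int_0^T\!\!\int_\OO\frac{|S(t)h|^2}{K}\,dt .
\]
With $K=1$, \eqref{grad} yields $|\la p,h\ra|\le C|h|_{-1}$. Now let
$h=h_1-h_2$, with $h_i\in C_c^\infty(\OO)$ probability densities, and
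$K=1+S(t)(h_1+h_2)$. The right side is at most $CI$, where
$I=\int_0^T|S(t)h|_1dt$. As $|K|_1\le C$, the Cauchy--Schwarz inequality gives
$|\la p,h\ra|\le C(I+\sqrt I)$. When $h$ tends to $\delta_\xi-\delta_{\xi'}$ we
have $\limsup I\le C|\xi-\xi'|$. This is the H\"older bound.

(iii) By the flow property,
$\la p_s,h\ra=\EE_s[\la p_t,z_t\ra+2\int_s^t\la v-v_1,z\ra]$ when $z_s=h$. Here
$z_t-h=O(\sqrt{t-s}\,|h|_2)$ in $H^{-1}$, so (ii) gives the first claim. By
Duhamel's principle, an adapted source $F$ in the linearized equation
contributes $\EE\int\la p,F\ra$ to \eqref{grad}. Hence, with
$\tilde u=-\Pi(p/\alpha)$ and $0<\lambda\le1$,
\[
-\varepsilon\le\lambda\,\EE\int_0^T\la p+\alpha u,\tilde u-u\ra+C\lambda^2
\le-\lambda\alpha\int_0^T\|\tilde u-u\|^2+C\lambda^2 .
\]
Take $\lambda=\sqrt\varepsilon$.

(iv) Formula \eqref{dual} is Duhamel's principle for $z-\zeta$. It shows that,
for $r\notin\Sigma$, $\EE p_t$ solves a backward heat equation with bounded
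source and Dirichlet condition. So $p_0$ is bounded in $C^{1,1/2}$ near the
origin and near $\partial\OO$. Together with (ii), this gives compactness.
\end{proof}

By (ii), $V(t,\cdot)$ is Lipschitz for $|\cdot|_{-1}$ on bounded subsets of
$L^\infty$, for $t\le1$. Let $u$ have gap $\varepsilon$, and let $I_t(u)$ be
its running cost up to time $t$. Concatenation of controls gives, for any
other control $\tilde u$,
\begin{equation}\label{dpp}
\EE[I_t(u)+V(t,v_t)]\le\EE[I_t(\tilde u)+V(t,\tilde v_t)]+\varepsilon .
\end{equation}
It also shows that $E_t:=J(t,v_t,u^\omega)-V(t,v_t)\ge0$ has mean at most
$\varepsilon$. By (ii), for $t\le1$ and all $x'\in L^\infty$,
\begin{equation}\label{super}
V(t,x')\le V(t,v_t)+\la p_t,x'-v_t\ra+C|x'-v_t|_2^2+E_t .
\end{equation}

The next lemma says that a nearly optimal control is nearly constant while
the noise is weak. Put $\nu(t)=\sup_u(\sum_j\|g_jv_t\|_{-1}^2)^{1/2}$.

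\begin{Lemma}\label{quiet}
If $u$ has gap $\varepsilon$ and $I\subset[0,1]$ is an interval of length
$\ell$, then
\[
\osc(I)^2:=\frac1\ell\int_I\|u_t-[u]_I\|^2dt\le
C\Big(\ell^{1/2}+\ell^{-1/2}\sup_I\nu+\frac\varepsilon\ell\Big).
\]
\end{Lemma}

\begin{proof}
Let $I=[s,t]$ and $N=\ell^{3/2}+\ell^{1/2}\sup_I\nu$. Let $\Phi$ be the flow
without control and noise. For every control, \eqref{dev} gives
$|v_{s+\sigma}-\Phi_\sigma v_s|_2=O(\sqrt\ell)$ for $\sigma\le\ell$. Since
$|(S(\sigma)-1)h|_{-1}\le\sqrt\sigma|h|_2$, the mild formulation yields
$\|v_t-\Phi_\ell v_s-\ell[u]_I\|_{-1}\le CN$. For $|U|\le M$ set
\[
\Psi(U)=\frac{\alpha\ell}2|U|_2^2+\int_0^\ell|\Phi_\sigma v_s-v_1|_2^2\,d\sigma
+V(t,\Phi_\ell v_s+\ell U).
\]
Then, for every control,
\[
\EE[I_t(u)-I_s(u)+V(t,v_t)]=\EE\Psi([u]_I)+\frac{\alpha\ell}2\osc(I)^2+O(N).
\]
Apply \eqref{dpp} to the control which equals $u$ before $s$ and, on $I$, an
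$\FF_s$-measurable near-minimizer of $\Psi$.
\end{proof}

We shall often use that $\|[u]_{I'}-[u]_I\|\le(|I|/|I'|)^{1/2}\osc(I)$ for
$I'\subset I$.

\section{The deterministic control problem}\label{S3}

Here $g=0$ and the controls are deterministic. Optimal controls exist, because
the state depends continuously on $u$ in the weak-$*$ topology. The adjoint
state solves
\[
-\partial_tp=\Delta p-3v^2p+2(v-v_1),\qquad p_T=2(v_T-v_2).
\]
By parabolic regularity, $p_0\in C^1(\bar\OO)$ depends continuously on $u$
(weak-$*$), on the initial time, and on $x$ (in $L^2$, on bounded subsets of
$L^\infty$). On functions vanishing on $\partial\OO$, the $C^1$ norm dominates
$|\cdot|_*$.

\begin{Theorem}\label{det}
There is $T_*\ge2$ such that for each $T\ge T_*$ there is $\Lambda\ge1$ with the
following property. For all $\alpha,\eta>0$ and all sufficiently small $M$,
there are radial $v_1,v_2\in C_c^\infty(\OO)$, a profile $y$, and a bounded
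radial initial state $x_*$ such that:
\begin{enumerate}
\item[(a)] $x_*$ vanishes for $r$ outside a compact nowhere dense subset of $(0,1)$;
\item[(b)] $|p_0|_\infty\le\alpha M/2$ for every control;
\item[(c)] $p_0^o\in\CC_\Lambda(y,\eta)$ for every optimal control.
\end{enumerate}
\end{Theorem}

We first obtain (c) alone.

\begin{Lemma}\label{break}
With the same quantifiers, the targets can be chosen so that, for $x=0$, every
optimal control has $p_0^o\in\CC_\Lambda(y,\eta)$ with $y=6w$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a limit problem.} Let $m_0=0$ for $r<1/4$ and $m_0=1$ for
$1/4<r<3/4$. Let $\mathcal A$ be the set of $m(t,\xi)$ with $|m|\le1$ and
$m=m_0$ for $r<3/4$. For any bounded $m$, let $z_t=\Delta z+m$, $z(0)=0$, with
Dirichlet condition. If $m\in\mathcal A$, then $z$ is caloric for $r<1/4$, so
on $\{r\le1/8\}$ all its derivatives vanish to infinite order at $t=0$,
uniformly in $m$. We minimize over $\mathcal A$ the weak-$*$ continuous
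functional
\[
F_0(m)=-\int_0^T\Delta(z^3)(t,0)\,dt=-6\int_0^T(z|\nabla z|^2)(t,0)\,dt-z(T,0)^3 .
\]

Let $K_t(\xi,\xi')$ be the Dirichlet heat kernel. The function $K_t(\cdot,0)$
decreases in $r$, and the ring $1/4<r<3/4$ has larger area than the ring
$r>3/4$. Hence $z(t,0)>0$ for $t>0$ and all $m\in\mathcal A$. Moreover
$\nabla_{\xi'}K_t(\xi,0)=k_t(r)e^{i\phi}$, where $k_t(r)/r$ is a positive
multiple of the heat kernel of the unit ball of $\RR^4$ with pole at the
centre. Thus each $k_t$ is a profile.

The choice $m=\sgn\cos\phi$ for $r>3/4$ gives $F_0\le-c(T-1)$, while always
$|z|\le1/4$. So, for $T\ge T_*$, every minimizer has
$\int_0^T(z|\nabla z|^2)(t,0)\,dt\ge1$. Now rotate $m(t,r,\cdot)$, separately
for each $(t,r)$, so that its first Fourier coefficient becomes nonnegative.
This preserves $z(t,0)$ and does not decrease $|\nabla z(t,0)|$. It increases
$|\nabla z(T,0)|$, and so decreases $F_0$, unless these coefficients already had
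a common argument $\theta$. Hence a minimizer has
$\nabla z(t,0)=|\nabla z(t,0)|e^{i\theta}$ for all $t$. The odd part of
\[
q_0(m)=-\int_0^T\Delta_{\xi'}\big[K_t(\cdot,\xi')z(t,\xi')^2\big]_{\xi'=0}\,dt
\]
is then $-4\int_0^T(z|\nabla z|)(t,0)\,k_t(r)\,dt\,\cos(\phi-\theta)$. It belongs
to $\CC_\Lambda(w,0)$, with $\Lambda$ depending only on $T$.

\emph{Step 2: smooth weights.} For bounded radial $\psi$ put
\[
F_\psi(m)=\int_0^T\la\psi,z^3\ra\,dt,\qquad q_\psi(m)=\int_0^TS(t)(\psi z^2)\,dt .
\]
Let $\psi=-\Delta\varrho$ with $\varrho$ a radial mollifier. As $\varrho$
concentrates, $F_\psi\to F_0$ and $q_\psi\to q_0$ in $C^1(\bar\OO)$, uniformly on
$\mathcal A$. Fix $\psi$ so that the minimizers of $F_\psi$ have
$q_\psi^o\in\CC_\Lambda(w,\eta/3)$.

Choose uniformly bounded radial $\psi_n\in C_c^\infty(\OO)$ which vanish for
$r\ge3/4$, are nonzero a.e.\ for $r<3/4$, and satisfy $\psi_n\to\psi$ and
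$\sgn\psi_n\to m_0$ weak-$*$ on $\{r<3/4\}$. For instance, take smooth
approximations of the function equal to $\psi+(1+|\psi|)\sgn\sin nr$ for
$r<1/4$ and to $1/n$ for $1/4<r<3/4$. Define $\mathcal A_n$ like $\mathcal A$,
with $\sgn\psi_n$ in place of $m_0$. The map $m\mapsto z$ is compact into
$C([0,T]\times\bar\OO)$. So the minimizers of $F_{\psi_n}$ on $\mathcal A_n$
accumulate only at minimizers of $F_\psi$ on $\mathcal A$, and the corresponding
$q_{\psi_n}$ converge in $C^1$. Fix $n$ so that they have
$q_{\psi_n}^o\in\CC_\Lambda(w,\eta/2)$, and write $\psi$ for $\psi_n$.

\emph{Step 3: the targets.} Let $v_2=M^{-2}\psi$ and $v_1=-\Delta v_2$. Testing
\eqref{state} with $v_2$ gives
$\la v_2,v_T\ra+\int_0^T\la v_1,v\ra=\int_0^T\la v_2,u-v^3\ra$. With $u=Mm$ we
have $v=M(z+O(M^2))$, and therefore
\[
J=\text{const}+2M\Big(M^{-2}\int_0^T\!\!\int_\OO(|\psi|-\psi m)+F_\psi(m)+O(M)\Big).
\]
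As $M\to0$, the optimal $m$ thus accumulate only at minimizers of $F_\psi$ on
$\mathcal A_n$. The function $\tilde p=p+2v_2$ solves
\[
-\partial_t\tilde p=\Delta\tilde p-3v^2\tilde p+6v_2v^2+2v,\qquad\tilde p_T=2v_T .
\]
Hence $\tilde p_0=6q_\psi(m)+O(M)$ in $C^1$. Since $p_0^o=\tilde p_0^o$, the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
Apply Lemma \ref{break} with $\eta$ replaced by $\eta'=\eta/5$. We use a large
oscillating initial state, which dies out quickly but damps the adjoint state.
Let $x=LN\cos Nr$, where $\cos N=0$ and $N\to\infty$, and put $t_0=N^{-3/4}$.
By comparison,
\begin{equation}\label{univ}
|\bar v|\le(2t+(LN)^{-2})^{-1/2},\qquad|v-\bar v|\le Mt .
\end{equation}
In particular $|p|\le C$, independently of $L$ and $N$.

\emph{Step 1: $|\bar v_{t_0}|_\infty\to0$ for fixed $L$.} On the line, let
\[
\Phi_s=\Phi_{\sigma\sigma}-\Phi^3,\quad\Phi(0)=L\cos\sigma,\qquad
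\Psi_s=\Psi_{\sigma\sigma}-3\Phi^2\Psi+\Phi_\sigma,\quad\Psi(0)=0 .
\]
Both functions change sign under $\sigma\mapsto\sigma+\pi$. So they have mean
zero and are $O(e^{-s/2})$, with their derivatives. For $r\ge1/N$, the function
$(N\Phi+r^{-1}\Psi)(N^2t,Nr)$ solves the equation of $\bar v$ up to a residual
$O(Nr^{-2}e^{-N^2t/2})$. Cut off both terms in $\{r<2/N\}$, and the second in
$\{r>1-1/N\}$; the first already vanishes at $r=1$. The initial error and the
residual are then $O(N^{-1}\log N)$ in $L^1(\OO)$ and $L^1((0,T)\times\OO)$. By
$L^1$ contraction,
\[
|\bar v_{t_0}|_\infty\le Ct_0^{-1}|\bar v_{t_0/2}|_1=O(N^{-1/4}\log N).
\]

\emph{Step 2: damping.} There is an absolute constant $A$ with the following
property. If $x\ge t^{-1/2}$ on a ball $B(\xi,A\sqrt t)\subset\OO$, then
$\bar v\ge\frac12t^{-1/2}$ on $[0,t]\times B(\xi,\sqrt t)$; likewise for $-x$.
To see this, scale to $t=1$, $\xi=0$. The positive part of
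$(1+2s)^{-1/2}-\bar v_s$ is a subsolution of $e_s=\Delta e-e^3/4$, so it lies
below the Keller--Osserman barrier $7A/(A^2-|\xi|^2)$.

Let $C/(LN^2)\le t\le c/N^2$. The property applies to every centre at distance
at least $2A\sqrt t$ from the nodal circles of $x$, and there is such a centre
within $C\sqrt t$ of each point of $\OO$. Let $B$ be the Brownian motion
generated by $\Delta$. Whatever $B_{t/4}$ is, with probability at least $c$
either $B$ exits $\OO$ or $\int_{t/2}^t\bar v^2(s,B_s)\,ds\ge c$. There are
$c\log L$ admissible times $t=4^{-i}$. By the Markov property, the
Feynman--Kac formula and \eqref{univ},
\[
|p_0|_\infty\le CL^{-c}+C\sqrt{t_0}
\]
for every control. Fix $L$ so that $|p_0|_\infty\le\alpha M/3$ for large $N$.

\emph{Step 3: the odd part.} An optimal control is optimal on $[t_0,T]$ from
$v_{t_0}$, and $v_{t_0}\to0$. By compactness,
$p_{t_0}^o\in\CC_\Lambda(6w,2\eta')$ for large $N$. On $(0,t_0)$,
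\[
-\partial_tp^o=\Delta p^o-3\bar v^2p^o+h^o,\qquad h=2(v-\bar v)-3(v^2-\bar v^2)p .
\]
By \eqref{univ} and the gradient estimate for the heat equation,
$|\nabla\bar v|\le C/t$, $|\nabla(v-\bar v)|\le C\sqrt t$ and
$|\nabla p|\le C/\sqrt t$. Hence $|\nabla h|\le C$ and $|h^o|\le Cw$.

Let $\mathcal S_t$ be the backward propagator of $\Delta-3\bar v^2$ from time $t$
to time $0$. For radial $\tilde y$ write
$\mathcal S_t(\tilde y\cos\phi)=(\mathcal S^1_t\tilde y)\cos\phi$. Given the radial
path of $B$, its angular displacement is a wrapped Gaussian, with symmetric
decreasing density $\kappa$. On odd functions it acts through the kernel
$\tilde\kappa(\phi)=\kappa(\phi)-\kappa(\pi-|\phi|)$, $|\phi|<\pi/2$, which is
nonnegative and symmetric decreasing. Chebyshev's integral inequality gives
$\int\tilde\kappa\le\frac\pi2\int\tilde\kappa\cos\phi$. Thus $\mathcal S^1_t$
preserves positivity, and
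\[
|\mathcal S_tq|\le\tfrac\pi2\mathcal S^1_t\tilde y\qquad\text{if $q$ is odd and }|q|\le\tilde y .
\]
The weight $w$ is comparable to the radial part of the first odd
eigenfunction. So \eqref{univ} gives
$\mathcal S^1_{t_0}w\ge c\,\big((t+(LN)^{-2})/t_0\big)^{3/2}\mathcal S^1_tw$. The
source $h^o$ therefore contributes at most
\[
CLNt_0^{3/2}\,\mathcal S^1_{t_0}w=CLN^{-1/8}\,\mathcal S^1_{t_0}w
\]
to $p_0^o$. For large $N$ we obtain $p_0^o\in\CC_\Lambda(y,4\eta')$, with the
profile $y=6\mathcal S^1_{t_0}w$.

Finally fix $N$, and let $x_*=x\mathbf 1_{X}(r)$, where $X\subset(0,1)$ is
compact and nowhere dense. If the measure of $X$ is close enough to $1$, (b)
and (c) follow by continuity and compactness.
\end{proof}

\section{The stochastic control problem}\label{S4}

We can now state our main result.

\begin{Theorem}\label{main}
Let $\OO$ be the unit disc, $\gamma(v)=v$, $a=-1$ and $f=1$. There is $T_*$ such
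that for all $T\ge T_*$ and $\alpha>0$ there is $M_0>0$ with the following
property. For every $M\in(0,M_0]$ there are deterministic radial functions
$v_1,v_2\in C_c^\infty(\OO)$ and $x\in L^\infty(\OO)$, and a noise \eqref{noise},
such that \eqref{P} has no optimal control adapted to the filtration of $W$.
The sum $\sum\mu_j^2|e_j|_\infty^2$ can be made arbitrarily small. The
conclusion persists if independent Brownian motions are added to the
filtration.
\end{Theorem}

Fix the objects of Theorem \ref{det}, with a small $\eta$ depending only on
$\Lambda$, to be specified at the end. The proof rests on several lemmas.

\begin{Lemma}\label{unsat}
There is $\iota\in(0,1)$ such that, uniformly over the controls and the data
with $|x-x_*|_\infty+|g|\le\iota$, we have $|p_0|_\infty\le\alpha M$ and
$\|p_t/\alpha-\Pi(p_t/\alpha)\|\to0$ as $t\to0$.
\end{Lemma}

\begin{proof}
Let $t_n\to0$, $|g^n|\to0$, and $x_n\to x_*$ in $L^2$ with
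$|x_n|_\infty\le|x_*|_\infty+2$. For any controls $u_n$ and fixed
$h\in L^\infty$, the cost of $u_n$ from $(t_n,x_n+h)$ with noise $g^n$ differs by
$o(1)$ from its cost from $(0,x_*+h)$ without noise. By Lemma \ref{basic}(ii),
the difference of the gradients at $h=0$ tends to zero weakly, hence
uniformly. The second gradient is bounded by $\alpha M/2$. So the first is
bounded by $\alpha M$ whenever $t_n$, $|g^n|$ and $|x_n-x_*|_2$ are below some
threshold. For small $\iota$, Lemma \ref{basic}(i) now gives
$\PP(|p_t|_\infty>\alpha M)\to0$ uniformly.
\end{proof}

A \emph{symmetric family} is a finite family made of radial functions and of
pairs $\rho(r)\cos2l\phi$, $\rho(r)\sin2l\phi$ with $l\ge1$. The group $O(2)$ acts
orthogonally on its coefficients, and $R$ acts trivially.

A datum is \emph{regular} if $x$ is radial, $g$ is a symmetric family,
$|x-x_*|_\infty+|g|<\iota$, and there are disjoint compact nowhere dense sets
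$X,G\subset(0,1)$ such that $x=0$ for $r\notin X$ and $g_j=0$ for $r\notin G$.
The radii outside $X\cup G$ are called \emph{free}; they form a dense open set.
For a regular datum, $V(t,\cdot)$ is $O(2)$-invariant, since the action on $g$
can be undone by an orthogonal change of the $\beta_j$. The datum
$d_*=(x_*,0)$ is regular.

Let $\DD(d)$ be the set of all $q\in L^2$ for which some minimizing sequence
$(u^n)$ satisfies
\[
\lim_{t\to0}\limsup_n\|\alpha[u^n]_t+q\|=0 .
\]
We write $\DD(d)^o$ for the set of their odd parts.

\begin{Lemma}\label{init}
Let $d$ be regular.
\begin{enumerate}
\item[(i)] There is a modulus $\varpi$, depending only on a lower bound for
$\dist(X,G)$, such that for $0<t'\le t\le1/2$
\[
\limu\big(\osc([0,t])+\|[u]_t-[u]_{t'}\|+\|p_t+\alpha[u]_t\|\big)\le\varpi(t).
\]
\item[(ii)] $\DD(d)$ is a closed $O(2)$-invariant subset of $\KK_G$, and its
elements are bounded by $\alpha M$.
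\item[(iii)] $\lim_{t\to0}\limu\EE\dist_{L^2}(-\alpha[u]_t,\DD(d))^2=0$.
\item[(iv)] $\DD(d_*)^o\subset\CC_\Lambda(y,\eta)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For $r\in G$ we have $|\bar v_t|\le S(t)|x|\le Ct$. By \eqref{dev},
\begin{equation}\label{Ct}
|v_t-\bar v_t|_2=O(t)\ \text{ in every }L^k(\Omega),\qquad\nu(t)\le Ct .
\end{equation}
Lemma \ref{quiet}, summed over dyadic intervals, gives for gap $\varepsilon$
\begin{equation}\label{chain}
\osc([0,t])+\|[u]_t-[u]_{t'}\|\le Ct^{1/4}+C\sqrt{\varepsilon/t'} .
\end{equation}
By Lemmas \ref{basic}(iii) and \ref{unsat}, for every regular datum,
\begin{equation}\label{pu}
\limu\big\|p_s+\alpha\EE_s[u]_{[t,2t]}\big\|\to0\quad\text{as }t\to0,
\end{equation}
uniformly in $s\le t$ and in the datum. With $s=t$ and \eqref{chain}, this
proves (i).

(ii) By \eqref{pu} with $s=0$, every $q\in\DD(d)$ is the limit of the $p_0^n$ of
its minimizing sequence. Closedness follows from the uniform rate in (i) by a
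diagonal argument, and invariance follows from the symmetry.

(iii) Otherwise there are $c>0$, dyadic $t_i\to0$, and controls $u^i$ with gaps
at most $t_i^2$, such that the distance at time $t_i$ exceeds $c$ with
probability at least $c$. We may assume $\|p^i_{t_i}+\alpha[u^i]_{t_i}\|\to0$. By
\eqref{chain},
\[
Y_i=\sum_{t\ge t_i\text{ dyadic}}t^{-1/4}\big|[u^i]_t-[u^i]_{t_i}\big|_2^2
\]
has bounded mean. By Markov's inequality we can choose paths $\omega_i$ on
$[0,t_i]$ on which the distance exceeds $c$, while $\EE_{t_i}Y_i$ and
$|v^i_{t_i}|_\infty$ stay bounded, and
\[
E_{t_i}+|v^i_{t_i}-x|_2+|p^i_{t_i}+\alpha[u^i]_{t_i}|_2\to0 .
\]
Freeze $\omega_i$. By the continuity of the cost in the initial time and state,
the frozen controls form a minimizing sequence for $d$. By Lemma
\ref{basic}(ii), $-\alpha[u^i]_{t_i}(\omega_i)$ converges along a subsequence to
some $q$. The bound on $\EE_{t_i}Y_i$ shows that $q\in\DD(d)$, a contradiction.

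(iv) Let $q\in\DD(d_*)$ and $t>0$. Since there is no noise, Markov's inequality
provides sample paths of the $u^n$ that form a deterministic minimizing
sequence with $|\alpha[u]_t+q|_2\le C\varpi(t)$. A weak-$*$ limit is optimal. By
(i) and \eqref{pu}, its $p_0$ tends to $q$ as $t\to0$. The $p_0$ of deterministic
optimal controls form a compact set, so Theorem \ref{det}(c) applies to $q$.
\end{proof}

The next lemma perturbs $x$ so that finitely many \emph{even} linear
functionals almost determine the modulus of the \emph{odd} part of an element
of $\DD$.

\begin{Lemma}\label{visible}
Let $d$ be regular and $\epsilon>0$. There is a compact set $\Sigma$ of free radii
with the following property. There are regular data $d'=(x',g)$, with
$X'\subset X\cup\Sigma$ and $|x'-x|_\infty$ arbitrarily small, and for each of
them a smooth symmetric family $h_1,\dots,h_n$ supported in $\{r\in\Sigma\}$,
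such that:
\begin{enumerate}
\item[(a)] every element of $\DD(d')$ is within $\epsilon$ of $\DD(d)$ for $|\cdot|_*$;
\item[(b)] if $q,q'\in\DD(d')$ and $\la q-q',h_j\ra=0$ for all $j$, then
$\big||q^o|-|q'^o|\big|\le\epsilon w$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that $q,q'\in\KK_G$, and that $q-q'$ and $q^2-q'^2$ annihilate all even
test functions supported on free radii. Since free radii are dense, $q^e=q'^e$
and $|q^o|=|q'^o|$. By compactness, there are a smooth symmetric family
$(\vartheta_i)$, supported on free radii, and $\epsilon'>0$ such that in $\KK_G$
\begin{equation}\label{sep}
\max_i\big(|\la q-q',\vartheta_i\ra|+|\la q^2-q'^2,\vartheta_i\ra|\big)\le\epsilon'
\ \Longrightarrow\ \big||q^o|-|q'^o|\big|\le\epsilon w .
\end{equation}
Take a radial cutoff $\chi$, equal to $1$ on their supports, whose set $\Sigma$ of
supporting radii is compact and free. Put
\[
x'=x+\lambda\chi\,\mathbf 1_{X''}(r)\cos Nr ,
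\]
where $X''\subset\Sigma$ is compact and nowhere dense, and $\Sigma\setminus X''$
has measure at most $N^{-20}$. The modulus $\varpi$ and the constants in
\eqref{Ct} do not depend on $\lambda$ and $N$.

As $\lambda\to0$, nearly optimal controls for $d'$ are nearly optimal for $d$,
uniformly in $N$. So Lemma \ref{init}(i) for $d'$ and Lemma \ref{init}(iii) for
$d$ give (a) in $L^2$, for small $\lambda$. Compactness of $\KK_G$ gives it for
$|\cdot|_*$.

For (b), let $\vartheta$ be one of the $\vartheta_i$. We claim that, as
$N\to\infty$ and uniformly in $q\in\DD(d')$,
\begin{equation}\label{wkb}
\la q,\vartheta\cos Nr\ra=c_N+\frac{3\lambda}{4\alpha N^4}\Big(\la q^2,\vartheta\ra+O(\lambda^3)+o(1)\Big),
\end{equation}
where $c_N$ does not depend on $q$. Then (b) follows from \eqref{sep}, for
$\lambda$ small and then $N$ large, with the family made of the $\vartheta_i$ and
the $\vartheta_i\cos Nr$.

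Put $s=N^2t$. For $l\ne0$,
\[
(\partial_t-\Delta)\big(e^{ilNr}H(s,\xi)\big)
=N^2e^{ilNr}\Big(\partial_s+l^2-\frac{il}N\Big(2\partial_r+\frac1r\Big)-\frac1{N^2}\Delta\Big)H .
\]
Solving order by order in $1/N$, we obtain smooth functions $b,\zeta^0,\zeta^1$
supported in $\supp\chi$, with initial values $\lambda\chi\cos Nr$,
$\vartheta\cos Nr$ and $0$, such that
\[
(\partial_t-\Delta)b,\quad(\partial_t-\Delta)\zeta^0,\quad
(\partial_t-\Delta)\zeta^1+3b^2\zeta^0\quad\text{are}\quad O(N^{-3}e^{-s/2}).
\]
Up to $O(N^{-1}e^{-s/2})$ we have $b=\lambda\chi e^{-s}\cos Nr$ and
$\zeta^0=\vartheta e^{-s}\cos Nr$. The product $b^2\zeta^0$ contains only the
harmonics $l=\pm1,\pm3$, so that $|\zeta^1|\le C\lambda^2N^{-2}e^{-s/2}$.

Let $\bar v,\bar v'$ correspond to $x,x'$. On $\supp\chi$ we have
$\bar v=O(t^2)$. Thus $\bar v+b$ solves the equation of $\bar v'$ up to
$O((\lambda^3+t^2+N^{-3})e^{-s/2})$, and $L^2$ contraction gives
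\[
|\bar v'-\bar v-b|_2\le C\lambda^3N^{-2}+o(N^{-2}).
\]
Take the minimizing sequence associated with $q$. In the limit along it,
Lemma \ref{init}(i), \eqref{Ct} and the mild formulation give
\[
\|p_t-q\|=o(1),\qquad\|v_t-\bar v'_t+tq/\alpha\|=o(t)\qquad(t\to0),
\]
uniformly in $q$ and $N$.

Apply \eqref{dual} on $[0,1/N]$ with $\zeta=\zeta^0+\zeta^1$. The term at time
$1/N$ is exponentially small. The term $2\int\la\bar v'-v_1,\zeta\ra$ is $c_N$.
The term $2\EE\int\la v-\bar v',\zeta\ra$ is $o(N^{-4})$, since
$\la q,\vartheta\cos Nr\ra\to0$ uniformly on $\KK_G$. Finally,
\[
\partial_t\zeta-\Delta\zeta+3v^2\zeta
=6b(v-b)\zeta+3(v-b)^2\zeta+3b^2\zeta^1+O(N^{-3}e^{-s/2}).
\]
The last three terms contribute $O(\lambda^4N^{-4})+o(N^{-4})$. Up to the same
error, the first contributes
\[
\frac{6\lambda}\alpha\int_0^\infty te^{-2N^2t}dt\ \la q^2,\vartheta\cos^2Nr\ra
=\frac{3\lambda}{4\alpha N^4}\big(\la q^2,\vartheta\ra+o(1)\big).
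\]
This proves \eqref{wkb}.
\end{proof}

Let $\Theta(q)=\arg\int_\OO qe^{i\phi}d\xi$ be the \emph{direction} of $q$. Below,
$C_0$ denotes absolute constants, and $\eta_0>0$ is a small absolute constant.
The following lemma describes the best way to orient a random axis.

\begin{Lemma}\label{average}
Let $\eta\le2\eta_0$, and let $Q,Y$ be random elements of $\CC_\Lambda(y,\eta)$
with $\big||Q|-|Y|\big|\le\eta^2y/\Lambda$. Assume that the law of the unordered
pair $\{Y,-Y\}$ is $O(2)$-invariant. Then there are an angle $\theta=\theta(Y)$,
uniform on $[0,\pi)$, and a profile $\hat y$, depending only on $y$ and on this
law, with the following properties.
\begin{enumerate}
\item[(a)] $|\sin(\Theta(Q)-\theta)|\le C_0\eta$.
\item[(b)] Suppose that $m=\EE Q$ satisfies $|\EE\varsigma Q|_2\le|m|_2$ for every
sign $\varsigma=\varsigma(Q,Y)$. Then $m\in\CC_1(\hat y,C_0\Lambda^3\sqrt\eta)$. If
$\Lambda=1$, then $m\in\CC_1(\hat y,0.7\eta)$.
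\end{enumerate}
\end{Lemma}

\begin{proof}
Write $Y=\pm R_\theta Y_0$, with $\theta\in[0,\pi)$, so that the projection of $Y_0$
on the span of $y\cos\phi$, $y\sin\phi$ is a positive multiple of $y\cos\phi$. By
invariance, $\theta$ is uniform and independent of $Y_0$, and $\EE Y_0$ is even in
$\phi$. Let $\tilde y(r)$ be the first cosine coefficient of $Y_0$. Then
$|Y_0-\tilde y\cos\phi|\le C_0\eta\tilde y$. Put $\hat y=\frac2\pi\EE\tilde y$.

The function $Q$ has a zero on each circle, and there $|Y|\le C_0\eta^2\tilde y$.
This proves (a). It also shows that, for some sign $\varsigma$, the functions $Q$
and $\varsigma R_\theta Y_0$ have the same sign wherever
$|\cos(\phi-\theta)|>C_0\eta$. Hence
\[
Q=\varsigma R_\theta Y_0+e,\qquad
|e|\le C_0\tilde y\big(\eta^2+\eta\mathbf 1_{\{|\cos(\phi-\theta)|\le C_0\eta\}}\big).
\]
In particular $\EE|e|\le C_0\eta^2\hat y$ pointwise.

Up to $O(\eta\hat y)$, $m$ is the first harmonic with complex amplitude
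$\mu(r)=\EE[\varsigma\tilde y(r)e^{i\theta}]$. Replacing $\varsigma$ by
$\sgn\cos\theta$ gives the amplitude $\hat y$. By maximality there is $r_0$ with
$|\mu(r_0)|\ge(1-C_0\eta)\hat y(r_0)$. Let $\theta_*=\arg\mu(r_0)$, and let $E$ be
the event $\varsigma\ne\sgn\cos(\theta-\theta_*)$. Then
\[
|\mu(r_0)|=\hat y(r_0)-2\,\EE\big[\tilde y(r_0)|\cos(\theta-\theta_*)|\mathbf 1_E\big].
\]
Since $\tilde y/\hat y$ lies between $(C_0\Lambda^2)^{-1}$ and $C_0\Lambda^2$, we get
$\PP(E)\le C_0\Lambda\sqrt\eta$. This gives the first claim in (b).

Let now $\Lambda=1$. Then $m=\lambda y\cos(\phi-\theta_*)+m^\perp$ for a new angle
$\theta_*$, where $\lambda\ge1/2$, $|m^\perp|\le C_0\eta y$, and $m^\perp$ is
orthogonal to $y\cos\phi$ and $y\sin\phi$. The same holds for $Y_0$ with angle $0$.
Therefore
\[
\la Q,m\ra=|y|_2^2\big(\lambda'\varsigma\cos(\theta-\theta_*)+O(\eta^2)\big),\qquad\lambda'\ge1/8 .
\]
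Maximality, with the sign $\sgn\la Q,m\ra$, gives $\la Q,m\ra\ge0$ a.s. So
$\varsigma=\sgn\cos(\theta-\theta_*)$ outside an event of probability
$C_0\eta^2$, and
\[
m=\EE\big[\sgn\cos(\theta-\theta_*)\,R_\theta\,\EE Y_0\big]+O(\eta^2y).
\]
Write $\EE Y_0=\sum_{l\text{ odd}}a_l(r)\cos l\phi$. Bessel's inequality gives
$\sum_{l\ge3}a_l^2\le2\eta^2y^2$. The average above rotates by $\theta_*$ and
multiplies the $l$-th mode by $\pm2/(\pi l)$. Hence
\[
|m-\hat y\cos(\phi-\theta_*)|\le\frac2\pi\Big(\sqrt{2(\pi^2/8-1)}\,\eta+C_0\eta^2\Big)y .
\]
The square root is less than $0.69$, and $\hat y=\frac2\pi(1+O(\eta))y$.
\end{proof}

The equation is autonomous, so a burst of noise has to be produced by heat
flowing through the support of the noise.

\begin{Lemma}\label{burst}
For $0<\delta<1/4$ there are bounded functions $A,B$ on $\RR$, with disjoint
compact nowhere dense supports, such that
$\varphi(\sigma)=\int_\RR B\,e^{\sigma\partial^2}A$ satisfies
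\[
|\varphi(\sigma)|\le\delta^3\min(\sigma,1)\quad\text{for }\sigma\notin(1-\delta,1),\qquad
\kappa:=\Big(\int_{1-\delta}^1\varphi^2\Big)^{1/2}\ge\frac1\delta .
\]
\end{Lemma}

\begin{proof}
Let $A$ be the Dirac mass at $0$, and $B$ a finite combination of Dirac masses
at the points $2\sqrt k$, $k\ge1$. Then
$\varphi=\sigma^{-1/2}e^{-1/\sigma}P(e^{-1/\sigma})$, where $P$ is an arbitrary
polynomial. Since $\sigma^{-1/2}e^{-1/\sigma}\le C\min(\sigma,1)$, Weierstrass'
theorem lets us approximate any function of $C_c(1-\delta,1)$ up to
$o(1)\min(\sigma,1)$. Replacing the masses by normalized indicators of small
Cantor sets of positive measure makes an error of the same kind.
\end{proof}

We come to the inductive step. The distance between data is
$|x-\hat x|_\infty+|g-\hat g|$, and $\Theta_s=\Theta([u]_s)$.

\begin{Proposition}\label{step}
Let $d$ be regular, with $\DD(d)^o\subset\CC_\Lambda(y,\eta)$ and
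$0<\eta\le\eta_0$. There is $s_0>0$ such that for every $s\in(0,s_0]$ there are
regular data $\hat d$ arbitrarily close to $d$, each with a profile $\hat y$, such
that $\DD(\hat d)^o\subset\CC_1(\hat y,C_0\Lambda^3\sqrt\eta)$.

If $\Lambda=1$, then $\DD(\hat d)^o\subset\CC_1(\hat y,0.9\eta)$. In this case there
are also $\tau<s$ and an angle $\theta$, uniform on $[0,\pi)$ and determined by the
Brownian increments on $[\tau/2,\tau]$, with the following property. For every
sufficiently small $s'$, and every control whose gap for $\hat d$ is small
enough (depending on $s'$), with probability at least $1-C_0\eta$,
\begin{equation}\label{link}
|\sin(\Theta_s-\theta)|\le C_0\eta,\qquad\cos(\Theta_s-\Theta_{s'})\ge-C_0\eta .
\end{equation}
\end{Proposition}

\begin{proof}
Apply Lemma \ref{visible} with $\epsilon w\le\eta^2y/\Lambda$. The set $\Sigma$
fixes a modulus $\varpi$ valid for all the data $d'$ of that lemma. Choose $s_0$
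so that $\alpha\varpi(s)\le\eta^2|y|_1/2$ for $s\le s_0$. Given $s$, take $d'$ as
close to $d$ as we wish, and put $\DD'=\DD(d')$. Then
$(\DD')^o\subset\CC_\Lambda(y,1.1\eta)$. Enlarging the family $h=(h_j)$, we may
assume that it contains two pairs with $l=1$. Then $O(2)/\{\pm I\}$ acts freely
on $\RR^n$ outside a null set.

\emph{Step 1: the new datum.} Let $\delta$ be small, and take $A,B$ from Lemma
\ref{burst}. Write $h_j=\rho_j(r)\mathsf t_j(\phi)$. By Riemann sums, choose
finitely many distinct radii $r_i\in\Sigma$, free for $d'$, and weights
$\lambda_{ij}$, shared within each pair, such that
\[
H_j=\sum_i\lambda_{ij}\,\delta(r-r_i)\,\mathsf t_j(\phi)\quad\text{satisfies}\quad|H_j-h_j|_{-1}\le\delta ,
\]
where $\delta(\cdot)$ is the Dirac mass. By refining the sums we can ensure
$|\lambda_{ij}|\le\lambda^2$, where $\lambda(|A|_\infty+n|B|_\infty)\le\delta$.
For small $\tau>0$, define $\hat d$ by adding to $x'$ the function $x^\tau$, and to
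$g$ the coefficients $g^\tau_j$, attached to unused Brownian motions:
\[
x^\tau=\lambda\sum_iA\Big(\frac{r-r_i}{\sqrt\tau}\Big),\qquad
g^\tau_j=\frac1\lambda\sum_i\lambda_{ij}B\Big(\frac{r-r_i}{\sqrt\tau}\Big)\mathsf t_j(\phi).
\]
This datum is regular and within $\delta$ of $d'$, and $x^\tau,g^\tau_j\to0$ in
$L^2$ as $\tau\to0$. Its noise is supported in a compact set of radii
independent of $\delta$ and $\tau$. Below, $C$ is independent of $\delta$ and
$\tau$, while $C_\delta$ is independent of $\tau$.

Near each circle $r=r_i$, the rescaled heat flow converges to the
one-dimensional one. Also, by the trace theorem, a bounded function supported
in finitely many rings of width $O(\sqrt\tau)$ is $O(\sqrt\tau)$ in $H^{-3/4}$.
Hence, locally uniformly in $\sigma\ge0$,
\begin{equation}\label{blow}
\tau^{-1/2}g^\tau_jS(\sigma\tau)x^\tau\to\varphi(\sigma)H_j\quad\text{in }H^{-1}.
\end{equation}
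By the Gaussian bound, the left side has norm at most $C_\delta\min(\sigma,1)$,
and $|g_j^\tau S(t)x^\tau|_2\le C_\delta t^{1/4}$. Moreover
$\bar v_t=S(t)\hat x+O(t)$, and the other products of a noise coefficient with
$S(t)x'$ or $S(t)x^\tau$ are bounded by $C_\delta t$. By \eqref{dev}, for every
control,
\begin{equation}\label{34}
\|v_t-S(t)\hat x\|+\sum_j\|g_jv_t\|+\sum_j\|g^\tau_jv_t-g^\tau_jS(t)x^\tau\|\le C_\delta t^{3/4}.
\end{equation}
Therefore
\[
\nu(t)\le C_\delta t^{3/4}+\sqrt\tau\,\varphi_\tau(t/\tau),
\]
where $\varphi_\tau(\sigma)\le C_\delta\min(\sigma,1)$ and
$\limsup_{\tau\to0}\varphi_\tau\le C|\varphi|$ locally uniformly.

\emph{Step 2: the control before and after the burst.} Put
\[
t_+=(1+\delta)\tau,\qquad U=[u]_{\delta\tau},\qquad Q=p_{t_+}.
\]
In this step we first let the gap tend to zero, and then $\tau\to0$. Apply Lemma
\ref{quiet} to the intervals $[0,2^{-i}(1-\delta)\tau]$, $i\ge0$. By dominated
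convergence, the sum of their oscillations is at most
$C\delta^{3/2}\sum_i2^{-i/4}$ in the limit. Hence
\begin{equation}\label{before}
\frac1\tau\int_0^{t_+}\|u-U\|^2dt\le C\delta,\qquad
\sup_{s'\le\delta\tau}\limu\|[u]_{s'}-U\|\le C\delta .
\end{equation}

In the same way, the oscillations on the intervals $[2^i\tau,2^{i+2}\tau]$, with
$i\ge0$ and $2^i\tau\le t_1$, have sum at most
$C\delta^{3/2}+C_\delta t_1^{1/8}$. Choose $t_1\le\min(\delta,s)$ with
$C_\delta t_1^{1/8}\le\delta^{3/2}$. Then $[u]_{[\tau,t_+]}$,
$[u]_{[2\tau,4\tau]}$ and $[u]_{t_1}$ are within $C\delta$ of one another. The
first is $\FF_{t_+}$-measurable, so \eqref{pu} gives
$\|Q+\alpha[u]_{t_1}\|\le C\delta$. As $\tau\to0$, the control is nearly optimal
for $d'$. By Lemma \ref{init},
\begin{equation}\label{after}
\EE\dist_{L^2}(Q,\DD')^2\to0\ \text{ as }\delta\to0,\qquad
\|Q+\alpha[u]_s\|\le\alpha\varpi(s)+C\delta .
\end{equation}

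Now take $\delta_k\to0$, and $\tau_k\to0$ so fast that all the errors which vanish
as $\tau\to0$, here and below, are at most $\delta_k$. Let $\hat d_k$ be the
corresponding data. Call a sequence of controls \emph{good} if its gaps for
$\hat d_k$ are below thresholds that make all the errors due to the gap at most
$\delta_k$; in particular the gaps are $o(\tau_k)$. We omit the index $k$ from
$\delta,\tau,t_+,\kappa,U,Q$.

\emph{Step 3: the burst selects the axis.} With $\beta_j$ now denoting the new
Brownian motions, the vector
\[
Z_j=\frac1{\kappa\sqrt\tau}\int_{(1-\delta)\tau}^\tau\varphi(t/\tau)\,d\beta_j(t)
\]
is standard Gaussian. Let $\bar x=S(t_+)\hat x$, a radial function. In the mild
formulation the control and the cubic term contribute at most
$C\tau\le C\delta\kappa\tau$. By \eqref{blow} and \eqref{34},
\[
\|v_{t_+}-\bar x-\kappa\tau\,Z\cdot h\|_{-1}\le C\delta\kappa\tau,\qquad
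\|v_{t_+}-\bar x\|^2\le C_\delta\tau^{3/2}.
\]
The functions
\[
F_k(z)=\frac{V(t_+,\bar x+\kappa\tau\,z\cdot h)-V(t_+,\bar x)}{\kappa\tau}
\]
are $O(2)$-invariant, and uniformly Lipschitz for $|z|\le1/(\kappa\tau)$. We pass
once and for all to a subsequence along which $F_k\to F$ locally uniformly. By
\eqref{super} and the $H^{-1}$-Lipschitz bound for $V$, for each $z$ and each good
sequence,
\[
F_k(z)\le F_k(Z)+\sum_j\la Q,h_j\ra(z_j-Z_j)+o(1)\quad\text{in probability}.
\]
By \eqref{after}, $(Z,Q)$ is tight in $\RR^n\times L^2$. Any limit in law
$(Z,Q_\infty)$ satisfies the above inequality for all $z$, without error. By
Rademacher's theorem, a.s.
\[
Q_\infty\in\DD'(Z),\qquad
\DD'(z):=\{q\in\DD':\la q,h_j\ra=\partial_jF(z)\ \text{for all }j\}.
\]
In particular $\DD'(z)\ne\emptyset$ for a.e.\ $z$. These sets are equivariant. By
measurable selection on a Borel cross-section of the free action, we can choose
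$Y(z)\in\DD'(z)^o$ with $Y(\Gamma z)=\pm\Gamma Y(z)$ for $\Gamma\in O(2)$. By Lemma
\ref{visible}(b), the variables $Q_\infty^o$ and $Y(Z)$ satisfy the hypotheses of
Lemma \ref{average}, with $1.1\eta$ in place of $\eta$. That lemma provides
$\theta=\theta(Z)$ and $\hat y$, which do not depend on the good sequence. As the
law of $Z$ is fixed, Lusin's theorem shows that $\theta(Z)$ converges in law
jointly with $(Z,Q)$.

\emph{Step 4: the controller selects the orientation.} Let $v^0$ be the solution
with noise and with $u=0$. It is even, because $\hat x$ and the noise are. For
every control, $v_{t_+}-v^0_{t_+}$ is $O(\tau)$ in $L^2$, and equals
$\int_0^{t_+}u\,dt+O(\tau^{3/2})$ in $H^{-1}$, in all moments.

Let $\tilde U$ be $\FF_{\delta\tau}$-measurable with $|\tilde U|\le M$. Let
$\tilde u=u$ before time $\delta\tau$ and $\tilde u=\tilde U$ afterwards. Since
$V(t_+,\cdot)$ is invariant under $R$, we can bound $V(t_+,\tilde v_{t_+})$ by
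\eqref{super} with either $x'=\tilde v_{t_+}$ or $x'=R\tilde v_{t_+}$, whichever is
better. Insert this into \eqref{dpp}, divide by $\tau$, and use \eqref{before}.
For good sequences we obtain
\begin{equation}\label{flip}
\EE\Big[\frac\alpha2|U|_2^2+\la Q,U\ra\Big]\le
\EE\Big[\frac\alpha2|\tilde U|_2^2+\min\{\la Q,\tilde U\ra,\la RQ,\tilde U\ra\}\Big]+o(1).
\end{equation}

\emph{Step 5: conclusion.} Let $q_k\in\DD(\hat d_k)$. These functions lie in a fixed
$|\cdot|_*$-compact set, so along a subsequence $q_k\to q$. By \eqref{before}
there is a good sequence with $\|\alpha U+q_k\|\to0$. Pass to the limit in
\eqref{flip} with the deterministic choice
$\tilde U=-\EE[Q_\infty^e+\varsigma Q_\infty^o]/\alpha$, where
$\varsigma=\varsigma(Z,Q_\infty)$ is any sign. This choice is admissible by Lemma
\ref{init}(ii). The result is
\[
|q-\EE Q_\infty|_2^2+|\EE\varsigma Q_\infty^o|_2^2\le|\EE Q_\infty^o|_2^2 .
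\]
Thus $q=\EE Q_\infty$, and Lemma \ref{average}(b) applies to $q^o$. Since
$\hat y\ge cw$, the convergence in $|\cdot|_*$ yields the stated inclusions for
$\DD(\hat d_k)^o$ for all large $k$; note that $0.7\cdot1.1<0.9$.

Let $\Lambda=1$. For large $k$ and any control of a good sequence, with
probability at least $1-C_0\eta$ both $Q$ and $-\alpha[u]_s$ are within
$\eta|y|_1$, in $L^2$, of some $q\in\DD'$ with $|\sin(\Theta(q)-\theta)|\le C_0\eta$.
This follows from Lemma \ref{average}(a), \eqref{after} and the choice of $s_0$.
It gives the first part of \eqref{link}.

Taking $\tilde U=U$ in \eqref{flip} gives $\EE\la Q^o,U\ra^+\to0$. Fix $k$ so large
that this quantity and $\delta$ are negligible compared with
$\eta^2\la y,\hat y\ra$. By \eqref{before}, $U$ can be replaced by $[u]_{s'}$ when
the gap is small. By Lemma \ref{init}(iii) for $\hat d_k$, if $s'$ and then the gap
are small, $-\alpha[u]_{s'}$ is as close as we wish, in probability, to some
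$q'\in\DD(\hat d_k)$. So $\la q^o,q'^o\ra\ge-C_0\eta\la y,\hat y\ra$ with probability
at least $1-C_0\eta$. On the other hand,
\[
\la q^o,q'^o\ra=\tfrac12\la y,\hat y\ra\big(\cos(\Theta(q)-\Theta(q'))+O(\eta)\big).
\]
This gives the second part of \eqref{link}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Theorem \ref{det} take $\eta\le\eta_0$ with $C_0\Lambda^3\sqrt\eta\le\eta_0$. By
Lemma \ref{init}(iv) and Proposition \ref{step}, there is a regular $d_1$ with
$\DD(d_1)^o\subset\CC_1(y_1,\eta_0)$. Put $\eta_k=0.9^{k-1}\eta_0$.

Given $d_k$, choose $s_k\le1/k$, small enough to serve as $s$ in Proposition
\ref{step} for $d_k$ and, if $k>1$, as $s'\le\tau/2$ in the previous application.
This fixes the gap tolerated in that previous application. Then apply the
proposition to obtain $d_{k+1}$ and $\theta_k$. Choose the distances between
successive data to be summable, and so small that a control which is optimal
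for $d_\infty=\lim d_k$ has a tolerated gap for every $d_k$. This is possible by
Lemma \ref{basic}(i). The datum $d_\infty$ has $x$ radial and bounded, and
$|g|\le\iota$.

Suppose that $u$ is optimal for $d_\infty$. The angles $\theta_k$ are independent
and uniform, and $\theta_k$ is determined by the increments on $[s_{k+1},s_k]$.
The signs
\[
\varsigma_k=\sgn\cos(\Theta_{s_k}-\theta_k),\qquad c_k=\sgn\cos(\theta_k-\theta_{k+1})
\]
are $\FF_{s_k}$-measurable; we use the conventions $\sgn0=1$ and $\arg0=0$. By
\eqref{link} at the steps $k$ and $k+1$, we have
$\varsigma_k\varsigma_{k+1}\cos(\theta_k-\theta_{k+1})\ge-C_0\eta_k$ with
probability at least $1-C_0\eta_k$. Hence
\[
\PP(\varsigma_k\ne\varsigma_{k+1}c_k)\le C_0\eta_k .
\]
Fix $n$ such that these probabilities, summed over $k\ge n$, are at most $1/8$.

For $m>n$, let $\mathcal G_m$ be generated by the Brownian increments on
$[0,s_{m+1}]$ and on $[s_m,T]$. In the product $\varsigma_{m+1}c_n\cdots c_m$, all
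factors except $c_{m-1}c_m$ are $\mathcal G_m$-measurable, and $\theta_m$ is
independent of $\mathcal G_m$. Integrating over $\theta_m$ gives
\[
\EE[c_{m-1}c_m\,|\,\mathcal G_m]=1-\frac2\pi|\theta_{m-1}-\theta_{m+1}|,
\]
whose absolute value has mean $1/2$. The product equals $\varsigma_n$ with
probability at least $7/8$. Therefore
\[
\EE\big|\EE[\varsigma_n\,|\,\mathcal G_m]\big|\le\frac12+\frac14\qquad\text{for all }m>n .
\]
But $\mathcal G_m$ contains the $\sigma$-field of the increments on $[s_m,T]$, and
these $\sigma$-fields increase to $\FF_T$. So
$\EE[\varsigma_n|\mathcal G_m]\to\varsigma_n$ in $L^2(\Omega)$. Since
$|\varsigma_n|=1$, this is a contradiction.

It remains to put $W$ in the form \eqref{noise}. The operator
$\mathsf G:\ell^2\to H^{-1}$, $\mathsf Gc=\sum c_jg_j$, is compact. Let $(c^i)$ be an
orthonormal basis of eigenvectors of $\mathsf G^*\mathsf G$, and put
$\tilde g_i=\mathsf Gc^i$ and $\tilde\beta_i=\sum_jc^i_j\beta_j$. The $\tilde g_i$ are
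orthogonal in $H^{-1}$, the $\tilde\beta_i$ are independent Brownian motions
generating $(\FF_t)$, and $W=\sum\tilde g_i\tilde\beta_i$. By the Cauchy--Schwarz
inequality,
\[
\sum_i|\tilde g_i|_\infty^2\le|g|\sum_{i,j}|c^i_j|^2|g_j|_\infty=|g|^2\le\iota^2 ,
\]
and $\iota$ may be chosen arbitrarily small. Normalizing the nonzero
$\tilde g_i$, and completing them to a basis with coefficients $\mu_j=0$, gives
\eqref{noise}.

Finally, conditioning on Brownian motions independent of $W$ shows that their
presence in the filtration changes neither the infimum in \eqref{P} nor the
existence of a minimizer. This completes the proof.
\end{proof}

\begin{Remark}
The admissible controls form a weakly compact subset of
$L^2(\Omega\times(0,T)\times\OO)$. Hence, for the data of Theorem \ref{main}, the
reduced cost is not weakly lower semicontinuous, although it is so as soon as
the noise is switched off.
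\end{Remark}

\end{document}
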